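# The Cost of Hazing in Noisy Repeated Games with Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous agents who can abandon a partner and start over can still cooperate if each new relationship opens with a costly *hazing period*. When actions are observed perfectly, a fixed amount of hazing suffices however patient the agents are. We determine how much is needed under noise. We allow any number of players, and assume public strategies, full-dimensional payoffs, and public signals of full support and full rank. We first prove a folk theorem: a feasible payoff is attainable only if it meets a one-round entry condition, and it is attainable in the limit if it meets the condition strictly. We then find the least hazing needed to reach a welfare-maximizing payoff that meets it strictly, as the discount factor $\beta$ tends to 1. If the players reach that payoff by taking turns among several outcomes, the cost is $(\kappa+o(1))\log\frac1{1-\beta}$, where $\kappa\ge0$ is the value of an explicit linear program. If the welfare-maximizing outcome is unique and is not a stage equilibrium, the cost is $(\kappa^*+o(1))/\sqrt{1-\beta}$, where $\kappa^*>0$ is the value of a convex variational problem. Each of the two laws assumes a nondegeneracy condition that excludes certain indifferences.

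## 1 Introduction

Suppose the prisoner's dilemma in Table 1 is played repeatedly by anonymous agents, any of whom can leave after a round and find a new partner.

| | C | D |
|---|---|---|
| **C** | $1,\ 1$ | $-6,\ t$ |
| **D** | $t,\ -6$ | $0,\ 0$ |

*Table 1: A prisoner's dilemma with temptation payoff $t$.*

Threats of retaliation are useless here, since a defector can walk away. Berker and Conitzer [2024] study the remedy of making new relationships expensive. For $t=4$, let each pair play (D,D) four times, then play (C,C) forever, and separate after any deviation. A defector gains 3 and must pay 4 to start again, so patient agents comply. The loss from this hazing stays bounded as the agents become more patient.

Now suppose each action is misreported with probability $q\in(0,1/2)$, independently. If a bad report ends the relationship, honest agents are hazed again and again, and they lose a constant fraction of their welfare. They can do better by staying together and having the accused player compensate her partner later. But she will accept such debts only while she still prefers this relationship to a fresh one. Her stake in the relationship therefore moves randomly, and the hazing must make it large enough to survive a run of bad luck.

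How large depends on the game. For $t=4$, we will see that the least total loss has order $(1-\beta)^{-1/2}$ at every noise level. For $t=10$, it is efficient to take turns between (C,D) and (D,C), and a debt can be repaid by giving up a turn. The loss needed to share the surplus equally is then bounded if $q<1/5$, and has order $\log\frac1{1-\beta}$ if $q>1/5$. This paper answers the general question behind these examples: which payoffs can anonymous agents sustain under noise, and how much hazing does efficiency require?

### 1.1 Related Work

Berker and Conitzer [2024] pose the problem of minimizing hazing, for symmetric games and pure strategies. Fleischmann et al. [2025] extend it to asymmetric two-player games. Their Theorem 12, which determines the attainable goals, is the noiseless, pure-action counterpart of our Theorem 1. Russell et al. [2026] study replicator dynamics with restarts. In economics, costly beginnings of relationships appear in Ghosh and Ray [1996], Kranton [1996], and Fujiwara-Greve and Okuno-Fujiwara [2009]. Friedman and Resnick [2001] study dues for newcomers in a prisoner's dilemma with public records and disposable names.

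For noisy repeated games without restarts, we build on self-generation [Abreu et al., 1990] and on the folk theorem of Fudenberg et al. [1994]. Our Lemmas 1 and 2 adapt their method of enforcing actions on hyperplanes. Hörner and Takahashi [2016] show that equilibrium payoffs approach strictly individually rational payoffs at the worst-case rate $\sqrt{1-\beta}$ per round. Sugaya and Wolitzky [2023] show that withholding signals does not improve this exponent. The square-root exponent in Theorem 3 is thus known for ordinary repeated games. Our contribution there is to attain it with restarts, find the exact constant, and show that anonymity strictly increases the leading term. In allocation without money, Blanchard and Jaillet [2024] find a related contrast between square-root losses and much smaller losses when efficient allocations are tied.

The exponential potentials in Section 4 come from ruin theory [Asmussen and Albrecher, 2010], and the coefficients they produce are the riskiness indices of Aumann and Serrano [2008]. In Section 5, we move welfare weights by incentive multipliers, as in recursive Lagrangian methods [Marcet and Marimon, 2019]. The resulting inequality is a relative of the curvature equation of Sannikov [2007].

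### 1.2 Overview

Section 2 sets up the model and its standing assumptions. Section 3 defines *enterable* payoffs and proves the folk theorem. Sections 4 and 5 prove the logarithmic and square-root laws. Table 2 summarizes the results, with $\varepsilon=1-\beta$. Section 6 lists open problems, and Appendix A proves the claims used along the way.

| Situation | Least hazing cost | Result |
|---|---|---|
| No welfare-maximizing payoff is enterable | $\Theta(1/\varepsilon)$ | Theorem 1(a) |
| One best outcome, which is not a stage equilibrium | $(\kappa^*+o(1))/\sqrt\varepsilon$ | Theorem 3 |
| Taking turns to reach the payoff $v$ | $(\kappa(v)+o(1))\log(1/\varepsilon)$ | Theorem 2(a,b) |
| Taking turns, when each stake can be moved either way without risk | $O(1)$ | Theorem 2(c) |

*Table 2: The last three rows assume strict enterability and the nondegeneracy conditions in the theorems.*

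## 2 Preliminaries

### 2.1 Problem Instance

There are $n\ge2$ players with finite action sets $A_i$. An action profile $a$ yields expected payoffs $u(a)\in\mathbb R^n$ and a public signal $y$, drawn from a finite set $Y$ with probability $\pi(y\mid a)$. Players observe only the signal and their own actions. We extend $u$ and $\pi$ multilinearly to mixed profiles $\alpha$. Total payoffs are $\sum_t\beta^tu(a_t)$, and $\varepsilon=1-\beta$. Throughout, we assume:

- **Full support.** $\pi(y\mid a)>0$ for all $y$ and $a$.
- **Full rank.** Fix an action $b_i^0$ for each player. For every $\alpha$, the vectors $\pi(\cdot\mid b,\alpha_{-i})-\pi(\cdot\mid b_i^0,\alpha_{-i})$, over all $i$ and all $b\ne b_i^0$, are linearly independent.
- **Full dimension.** The feasible set $U=\operatorname{conv}\{u(a)\}$ has nonempty interior.

The first two hold, for example, if each player's action is reported independently through a positive, invertible noise matrix.

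Inequalities between vectors are coordinatewise, and $x\gg0$ means that every coordinate is positive. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the $i$th basis vector, and $B(w,\rho)$ for a closed Euclidean ball.

### 2.2 Equilibria with Restarts

After any round, any player can dissolve her group. Its members then start again with strangers, in the same roles. A *public profile* specifies a mixed action profile after each history of signals in the current group. There is no public randomization device.

Let $V$ be the total payoff of a public profile at the start. The profile is **stable** if nobody gains by deviating or leaving. Equivalently, it is a perfect public equilibrium in which every continuation payoff $W$ satisfies $W\ge V$. We then also call $V$ stable, and we call $W_i-V_i$ the *stake* of player $i$. Prescribed separations are included, since they amount to setting $W=V$. The **hazing cost** is the total welfare lost:
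$$H=\frac1\varepsilon\max_a\mathbf 1\cdot u(a)-\mathbf 1\cdot V .$$
A family of stable profiles, indexed by $\beta$, **reaches** the goal value $v\in U$ if $\varepsilon V\to v$ as $\beta\to1$.

**Definition 1 (Move).** A *move* is a mixed profile $\alpha$ together with a function $z:Y\to\mathbb R^n$ such that $\mathbb E_\alpha z=0$ and each $\alpha_i$ is supported on maximizers of
$$b\mapsto u_i(b,\alpha_{-i})+\mathbb E[z_i\mid b,\alpha_{-i}].\tag{1}$$
Its *step*, relative to $v$, is $\Delta(y)=v-u(\alpha)+z(y)$.

In lemmas and proofs we subtract $v$ from all stage payoffs, so that $v=0$. This affects neither stability nor $H$. The *successors* of $W$ under a move are then
$$W'(y)=\frac{W+\Delta(y)}\beta=W+\Delta(y)+\varepsilon W'(y).\tag{2}$$
A bounded set $E$ is *self-generating* if each of its points has a move whose successors all lie in $E$. Every point of such a set is the payoff of a perfect public equilibrium with all continuation payoffs in $E$. Conversely, the continuation payoffs of any such equilibrium form a self-generating set [Abreu et al., 1990; Fudenberg et al., 1994]. Hence **$V$ is stable if and only if it is the least point of a self-generating set.**

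Let $K$ be the convex cone generated by the vectors $u(a)-v$. Its polar $\Lambda=\{N:N\cdot x\le0\text{ for all }x\in K\}$ is the set of welfare weights for which $v$ is optimal.

## 3 Attainable Goal Values

In the first round all stakes are zero, so incentives must come from rewards alone.

**Definition 2 (Entry).** A payoff $v\in U$ is *enterable* if some move has $\Delta(y)\ge0$ for all $y$. It is *strictly enterable* if some move, called an *entry move*, has $\Delta(y)\gg0$ for all $y$.

For example, $v$ is strictly enterable if every player strictly prefers it to a given stage equilibrium. An entry move has $u(\alpha)\ll v$. Since $K$ has nonempty interior, perturbing and scaling $v-u(\alpha)$ gives a vector $c$, fixed from now on, with
$$c\ge\mathbf 1,\qquad -c\in\operatorname{int}K,\qquad N\cdot c\ge|N|\ \text{ for all }N\in\Lambda.\tag{3}$$

We begin with three tools.

**Lemma 1.** *Fix $d\in\mathbb R^n$. Take any $\alpha$ and any numbers $t_{ib}$, where $d_i\ne0$ and $b\in A_i$. There is $\zeta:Y\to\mathbb R$ with $\mathbb E_\alpha\zeta=0$ such that adding $\zeta d$ to $z$ changes (1) by $t_{ib}$, up to a constant for each player. Moreover, $\max|\zeta|=O(\max|t_{ib}|)$ uniformly in $\alpha$.*

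*Proof.* The requirement is a linear system whose rows are the vectors in the full rank assumption. They are independent and vary continuously over the compact set of mixed profiles, so the least-norm solution obeys the bound. Each row sums to zero, so we may subtract the mean. ∎

**Lemma 2 (Steering).** *Let $v$ be strictly enterable, and let $\mathcal N$ be a compact set disjoint from $\Lambda$.*

*(a) There are finitely many moves and a $\gamma>0$ such that, for each $N\in\mathcal N$, one of the moves has $N\cdot\Delta(y)\le-\gamma$ for all $y$.*

*(b) Let $W$ be within distance $\rho$ of a closed convex set $Z$. Suppose that the distance is at most $\rho/2$, or that the unit vector from the nearest point of $Z$ toward $W$ lies in $\mathcal N$. If $\rho$ is large and $\varepsilon(1+|W|)$ is small, with thresholds independent of $Z$, then some move keeps all successors of $W$ within distance $\rho$ of $Z$.*

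*Proof.* (a) By compactness, it suffices to obtain $N\cdot\Delta<0$ for a single $N\notin\Lambda$. If $N$ is a negative multiple of some $e_i$, use the entry move. Otherwise let $a$ maximize $N\cdot u(a)$, so that $N\cdot u(a)>0$. If $N$ has two nonzero coordinates, choose $d\perp N$ with no zero coordinate. If $N$ is a positive multiple of $e_i$, take $d=\mathbf 1-e_i$ and note that $a_i$ is already a best reply. In both cases Lemma 1 gives a move $(a,\zeta d)$, and $N\cdot\Delta=-N\cdot u(a)<0$.

(b) Let $M$ bound the steps from (a), and let $\ell$ be the distance from $W$ to $Z$. We may assume that the last term of (2) has norm at most $\gamma/2$. If $\ell\le\rho/2$, any of these moves works. Otherwise the move from (a) gives squared distance at most $\ell^2-\gamma\ell+(M+\gamma)^2\le\ell^2$. ∎

The next lemma turns an ordinary equilibrium into a stable one by putting a hazing period in front of it.

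**Lemma 3 (Hazing).** *Let $v$ be strictly enterable, and let $r\gg0$ satisfy $-r\in\operatorname{int}K$. There are positive constants $\rho_0,\lambda_0,\delta_0$ with the following property. Suppose a self-generating set $E$ contains $B(w,\rho_0)$, and all its points are at least $V=w-\lambda r$. If $\lambda\ge\lambda_0$ and $\varepsilon(\lambda+|w|)\le\delta_0$, then $V$ is stable.*

*Proof.* Choose $\eta>0$ with $N\cdot r\ge2\eta|N|$ on $\Lambda$. Let $\mathcal N$ consist of the unit vectors with $N\cdot r\le\eta$, and take $\rho_0$ large enough for Lemma 2(b).

For small $\delta_0$, the entry move raises every coordinate by an amount between two positive constants. Repeating it a constant number of times therefore leads from $V$, through points above $V$, into a cube $I=V+[\rho_0,M]^n$ with $M$ constant. Let $Z=\operatorname{conv}(I\cup\{w\})$. For large $\lambda$, the tube $Z+B(0,\rho_0)$ lies above $V$.

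Consider a point $W$ of the tube outside $B(w,\rho_0)$. If $W\notin Z$, its nearest point in $Z$ is not $w$. The corresponding unit normal $N$ thus has $N\cdot x\ge N\cdot w$ for some $x\in I$. This gives $\lambda N\cdot r\le M\sqrt n$, so $N\in\mathcal N$ for large $\lambda$. By Lemma 2(b), $W$ can be kept in the tube. The union of $E$, the tube, and the points visited on the way to $I$ is therefore self-generating, with least point $V$. ∎

**Theorem 1 (Folk theorem with restarts).**

*(a) The enterable payoffs form a closed set. It contains $\varepsilon V$ for every $\beta$ and every stable $V$.*

*(b) Every strictly enterable payoff is reached by some family of stable profiles.*

*Proof.* (a) Take $v=\varepsilon V$, so that $V=0$ after normalization. The first move has $\Delta=\beta W'\ge0$. For closedness, note that the functions $z$ witnessing enterability are uniformly bounded below and have mean zero. By full support they are uniformly bounded, and a limit of moves is a move.

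(b) Strict enterability is an open condition, so by a diagonal argument we may assume $v\in\operatorname{int}U$. Then $\Lambda=\{0\}$. By Lemma 2(b) with $Z=\{0\}$, a ball of large constant radius is self-generating for small $\varepsilon$. Lemma 3 then makes $-\lambda\mathbf 1$ stable for a constant $\lambda$. ∎

Entry is a real restriction. Let the signal distributions approach the uniform distribution. The witnesses $z$ stay bounded, while their effect on incentives vanishes. A payoff that remains enterable must therefore weakly dominate a stage equilibrium payoff. Without restarts, exceeding the minmax payoffs suffices at every fixed noise level [Fudenberg et al., 1994].

Let $F$ be the face of $U$ on which $\mathbf 1\cdot u$ is maximal. If no point of $F$ is enterable, Theorem 1(a) gives $H=\Theta(1/\varepsilon)$. We now turn to strictly enterable points of $F$. Other positive welfare weights are covered by rescaling the payoffs.

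## 4 Taking Turns: A Logarithmic Law

Suppose $\dim F\ge1$, and let $v$ lie in the relative interior of $F$. Let $L=\operatorname{span}(F-v)$, and write $x=x^L+x^\perp$ for the orthogonal decomposition along $L$. We have $L\subseteq K$, $\Lambda\subseteq L^\perp$, and $\mathbf 1\perp L$.

A **goal move** is a move with $u(\alpha)\in F$ and $z(y)\in L$ for all $y$. Its step lies in $L$, so it redistributes the stakes without destroying welfare.

**Definition 3 (Regularity).** The goal value $v$ is *regular* if (i) no player's payoff is constant on $F$, and (ii) no goal move has $\Delta_i\equiv0$ for any $i$.

For two players, regularity says only that $v$ is not a stage equilibrium payoff. In general, suppose (i) holds and no two welfare-maximizing pure profiles differ in just one player's action. Then all goal moves are pure, and almost every $v\in F$ is regular.

We measure the risk involved in raising or lowering the stake of player $i$ by
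$$R_i^\pm=\inf\bigl\{R>0:\ \mathbb E_\alpha\,e^{\mp\Delta_i/R}<1\text{ for some goal move}\bigr\}.$$
By convexity, every $R>R_i^\pm$ belongs to this set. These numbers are finite. Indeed, by (i), $L$ contains a vector with no zero coordinate, so by Lemma 1 every welfare-maximizing profile is part of a goal move. Some of these profiles pay $i$ less than $v_i$, and some pay her more.

Let $\kappa(v)$ be the value of the following linear program in $r\in\mathbb R^n$ and $2n$ vectors $x^{i\pm}\in L$:
$$\min\ \mathbf 1\cdot r\quad\text{subject to}\quad -r\in K,\qquad x^{i\pm}_i=\mp R_i^\pm,\qquad r+x^{i\pm}\ge0 .\tag{4}$$
Here $r$ is a vector of stakes, in units of $\log(1/\varepsilon)$. It must leave room for the stake of player $i$ to fall by $R_i^+$, and to rise by $R_i^-$ at the expense of the others. Every feasible $r$ is nonnegative, and a large multiple of $c$ is feasible.

For two players, $\kappa(v)=R_1^++R_2^+$. More generally, if $\dim F=n-1$, the constraints reduce to $R_i^+\le r_i\le\mathbf 1\cdot r-R_i^-$, and
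$$\kappa(v)=\max\Bigl\{\sum_iR_i^+,\ \ \max_i(R_i^++R_i^-),\ \ \frac1{n-1}\sum_iR_i^-\Bigr\}.$$

Only these $2n$ risks matter, because every other direction can be controlled without risk. Call $N$ *critical* if, as a linear function on $L$, it is a multiple of a coordinate.

**Lemma 4.** *If $v$ is regular and $N$ is not critical, some goal move makes $N\cdot\Delta$ a positive constant.*

*Proof.* The subspace $L\cap N^\perp$ lies in no coordinate hyperplane, so it contains a vector $d$ with no zero coordinate. Since $N^L\ne0$, some welfare-maximizing $a$ has $N\cdot u(a)<0$. Lemma 1 gives a goal move $(a,\zeta d)$. ∎

**Theorem 2.** *Suppose $\dim F\ge1$, and let $v$ be a regular, strictly enterable point of the relative interior of $F$.*

*(a) Every family of stable profiles that reaches $v$ has $H\ge(\kappa(v)-o(1))\log(1/\varepsilon)$.*

*(b) Some such family has $H=(\kappa(v)+o(1))\log(1/\varepsilon)$.*

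*(c) If, for each $i$ and each sign, some goal move has $\pm\Delta_i(y)>0$ for all $y$, then some such family has $H=O(1)$.*

*Proof.* Write $T=\log(1/\varepsilon)$. The proofs of the claims are in Appendix A.1.

*(a) Lower bound:* Pass to a sequence along which $H/T$ tends to its lower limit, which we may assume is finite. Let $W_t$ and $(\alpha_t,z_t)$ be the random continuation payoff and move in round $t$. The stakes $S_t=W_t-V$ are nonnegative and sum to at most $H$. Hence $S_t$ and $z_t$ are $O(T)$, and $\varepsilon W_t\to0$ uniformly. We examine the first $m=\lceil1/(\varepsilon T)\rceil$ rounds.

Let $\delta_t$ be the probability that $\alpha_t$ selects a profile that does not maximize welfare. Each such profile costs at least a fixed amount, and $\beta^m\to1$, so $\sum_{t<m}\mathbb E\delta_t=O(T)$. Only these profiles contribute to $W_t^\perp$, so $|W_t^\perp|=O(-\mathbf 1\cdot W_t)=O(T)$. Conditionally on the history, (2) gives
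$$\mathbb E|W_{t+1}^\perp|^2\ \ge\ |W_t^\perp-u(\alpha_t)^\perp|^2+\mathbb E|z_t^\perp|^2\ \ge\ |W_t^\perp|^2-O(T)\,\delta_t+\mathbb E|z_t^\perp|^2 .$$
Summing yields $\sum_{t<m}\mathbb E|z_t^\perp|^2=O(T^2)$.

Call a round *good* if $\delta_t\le T^{-2n}$ and $\max_y|z_t^\perp(y)|\le T^{-1/2}$. By Markov's inequality and full support, the expected number of rounds before $m$ that are not good is $O(T^{2n+1})$.

**Claim 1.** In each good round there is a goal move, with profile $\alpha_t+o(1)$ and step $\Delta$, such that $S_{t+1}-S_t=\Delta(y)+o(1)$ for each signal $y$. The errors are uniform.

**Claim 2.** If $0<R<R_i^\pm$, the infimum of $\mathbb E_\alpha e^{\mp\Delta_i/R}$ over goal moves is greater than 1.

Fix such an $R$, and fix $N\ge0$ that agrees with $\pm e_i$ on $L$. Put $\psi_t=e^{-N\cdot S_t/R}\in(0,1]$. By the claims, there is $\gamma>0$ such that, for small $\varepsilon$, the conditional expectation of $\psi_{t+1}$ is at least $(1+\gamma)\psi_t$ in every good round. In any other round it falls short of this by at most $1+\gamma$. Therefore
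$$0\ \ge\ \mathbb E\psi_m-\psi_0\ \ge\ \gamma\sum_{t<m}\mathbb E\psi_t-O(T^{2n+1}).$$
Let $\bar S=\frac1m\sum_{t<m}\mathbb ES_t$. Jensen's inequality gives $e^{-N\cdot\bar S/R}=O(\varepsilon T^{2n+2})$, that is, $N\cdot\bar S\ge RT-O(\log T)$.

Let $r\ge0$ be a limit point of $\bar S/T$. Then $\mathbf 1\cdot r\le\lim H/T$, and $N\cdot r\ge R_i^\pm$ for every $N$ as above. (This is trivial if $R_i^\pm=0$.) By linear programming duality,
$$\max\{\mp x_i:\ x\in L,\ r+x\ge0\}=\min\{N\cdot r:\ N\ge0,\ N=\pm e_i\text{ on }L\}\ge R_i^\pm .$$
Scaling a maximizer down gives $x^{i\pm}$.

Finally, $V-\beta^t\mathbb EW_t\in K$, since it is a discounted sum of stage payoffs. For $t<m$ we have $(1-\beta^t)|W_t^\perp|=O(1)$. As $K+L=K$, the vector $-\bar S$ is within $O(1)$ of $K$. Thus $-r\in K$, and $r$ is feasible in (4).

*(b) Construction:* Let $r^0$ be optimal in (4), fix $\theta>0$, and put $r=r^0+\theta c$. Let $\mathcal P=\{N\ge0:N\cdot r=1\}$. Since $\mathbf 1\perp L$, there is $\nu>0$ with $\max_i(-x_i/r_i)\ge2\nu|x|$ for all $x\in L$.

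**Claim 3.** There are a nonempty finite set $\mathcal M$ of goal moves and a $\gamma>0$ such that, for each $N\in\mathcal P$ with $|N^L|\ge\nu$, some move in $\mathcal M$ has $\mathbb E_\alpha e^{-N\cdot\Delta}\le1-2\gamma$.

Put $\rho=T^{1/3}$ and $w=-4\rho c^\perp$. For a small constant $s\in(0,1)$, let $\varphi(x)=se^x$ for $x\le0$ and $\varphi(x)=s(1+x)$ for $x\ge0$. Define
$$G(W)=\rho\log\sum_i\exp\Bigl(-\frac{W_i^L}{\rho r_i}\Bigr)-T-\rho^2,\qquad \omega(W)=\sqrt{\rho^2+|W^\perp-w|^2}-2\rho,$$
$$\Psi=\varphi\circ G+\omega,\qquad E=\{W:\Psi(W)\le0\}.$$
The function $G$ measures, smoothly, how close some player is to exhausting her stake.

On $E$ we have $G\le\rho/s$ and $|W^\perp-w|\le\sqrt3\rho$. Hence all points of $E$ have norm $O(T)$ and, for small $\varepsilon$, lie above $w-(1+\theta)Tr$. Also $B(w,\rho)\subseteq E$. If $E$ is self-generating, Lemma 3 makes $w-(1+\theta)Tr$ stable, and letting $\theta\to0$ slowly proves (b).

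It remains to prove self-generation. Both $G$ and $\omega$ have Hessians of size $O(1/\rho)$. At a given $W\in E$ we have $\nabla G=-N^L$ for some $N\in\mathcal P$, and $P=\nabla\omega$ lies in $L^\perp$ with $|P|\le1$. Convexity gives
$$|N^L||W^L|\ge G(W)-G(0)\ge2\nu|W^L|-\rho\log n .$$
Consequently,
$$|N^L|<\nu\quad\Longrightarrow\quad|W^L|=O(\rho)\quad\Longrightarrow\quad e^{G(W)}=o(\varepsilon).\tag{5}$$

All moves below have steps bounded independently of $\beta$. So there is a constant $M$ that bounds the change of $G$ and of $\Psi$ along any of them. If $\Psi(W)\le-M$, any move in $\mathcal M$ works. Assume $\Psi(W)>-M$.

**Case 1:** $G(W)\ge M$. Then $\varphi$ is affine throughout the step, and $\nabla\Psi=P-sN^L$. By (5), $|N^L|\ge\nu$. These gradients lie in a compact set, independent of $\beta$ and $M$, that misses $L^\perp$ and hence $\Lambda$. Lemma 2(a) gives a move that lowers $\Psi$ after every signal.

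In the remaining cases $G(W)<M$. Then $\omega(W)=O(1)$, so $|P|=\sqrt3/2+o(1)\ge4/5$.

**Case 2:** $P\cdot c\le3/4$. By (3), $P$ lies in a compact set, independent of $s$ and $\beta$, that misses $\Lambda$. Lemma 2(a) lowers $\omega$ by a constant independent of $s$, while $\varphi\circ G$ changes by $O(s)$. For small $s$, the value of $\Psi$ falls.

**Case 3:** $P\cdot c>3/4$. Then $P\cdot W\le-3\rho+\sqrt3\rho\le-\rho$. Take the move $(\alpha,z)$ that Claim 3 assigns to $N$, or any move in $\mathcal M$ if $|N^L|<\nu$. Put
$$p=\varphi'(G(W))\le s,\qquad f(y)=\varphi\bigl(G((W+\Delta(y))/\beta)\bigr)-\varphi(G(W)).$$
Since $\log\varphi'$ is 1-Lipschitz, $\varphi(x+x')-\varphi(x)\le\varphi'(x)(e^{x'}-1)$ for all real $x,x'$. It follows that
$$|f(y)|=O(p),\qquad f(y)\le p\bigl(e^{-N\cdot\Delta(y)}-1+o(1)\bigr).$$

We now spread the change $f$ evenly over the signals. Add $\beta(\mathbb Ef-f(y))P/|P|^2$ to $z(y)$. This does not affect $G$. By Lemma 1, a further $L$-valued term of size $O(p)$ cancels its effect on incentives. That term does not affect $\omega$, and it changes $\varphi\circ G$ by $O(p^2)$. Under the resulting move, Taylor's formula shows that $\omega$ changes by at most $\mathbb Ef-f(y)-\varepsilon\rho/2+O(p^2)$. So for every signal,
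$$\Psi(W')-\Psi(W)\le\mathbb Ef+Cp^2-\varepsilon\rho/2,$$
where $C$ does not depend on $s$. If $|N^L|\ge\nu$, then $\mathbb Ef\le-\gamma p$, and the right side is negative provided $s\le\gamma/C$. Otherwise $p=o(\varepsilon)$ by (5), and it is negative again. Thus $E$ is self-generating.

*(c) Bounded cost:* By the hypothesis, Lemma 4, and compactness, there are finitely many goal moves and a $\gamma>0$ such that each unit $N\in L$ has one with $N\cdot\Delta\le-\gamma$. Let $\rho$ be a large constant, and put
$$w=-4\rho c^\perp,\qquad Z=w+(L\cap B(0,\rho)),\qquad E=Z+B(0,\rho).$$
Lemma 2(b) keeps $W\in E$ inside $E$, unless its distance from $Z$ exceeds $\rho/2$ and its unit normal has $N^\perp\cdot c>3/4$. In that case $(W^\perp-w)\cdot W^\perp\le-\rho^2$. A goal move sends $W^\perp$ to $W^\perp/\beta$, which is then closer to $w$ for small $\varepsilon$. By the calculation in Lemma 2(b), one of our goal moves also keeps the norm of the $L$-component at most $\max(\rho,|W^L|)$. The distance to $Z$ does not increase, so $E$ is self-generating. Apply Lemma 3 with $r=c$ and constant $\lambda$. ∎

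The point $w$ in part (b) is an ordinary equilibrium payoff with loss $o(T)$. The logarithmic term is therefore due entirely to the option of restarting.

**Example 1.** Take Table 1 with $t=10$ and $v=(2,2)$. To raise the stake of player 1, the pair must play (C,D), where she is tempted by 6. By Jensen's inequality, the least risky $z$ depends only on the report about her and leaves her just indifferent. Her step is then $\frac{8-10q}{1-2q}$ with probability $1-q$, and $\frac{2-10q}{1-2q}$ with probability $q$.

For $q<1/5$ both values are positive, so the hazing cost is bounded. For $q>1/5$ the second is negative, so $\kappa(v)>0$. At $q=1/3$ we get $\kappa(v)=2R\approx7.4$, where $\frac23e^{-14/R}+\frac13e^{4/R}=1$.

## 5 A Single Goal Outcome: A Square-Root Law

Now suppose exactly one pure profile $a^*$ maximizes welfare, and let $v=u(a^*)$. Debts can no longer be repaid without a loss. We have $\mathbf 1\in\operatorname{int}\Lambda$, and $a^*$ uniquely maximizes $N\cdot u$ for each $N\in\operatorname{int}\Lambda$. Expectations without a subscript are taken under $a^*$.

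For $b\ne a_i^*$, let $g_{ib}=u_i(b,a^*_{-i})-v_i$ be the gain from deviating. For multipliers $\mu=(\mu_{ib})\ge0$, define the mean-zero random vector
$$\xi^\mu_i(y)=\sum_b\mu_{ib}\Bigl(1-\frac{\pi(y\mid b,a^*_{-i})}{\pi(y\mid a^*)}\Bigr).$$

**Definition 4 (Viability).** A nonempty compact convex set $\Omega\subseteq K$ is *viable* if its support function $h(N)=\max_{x\in\Omega}N\cdot x$ satisfies
$$\tfrac12\,\mathbb E\bigl[(\xi^\mu)^\top\nabla^2h\;\xi^\mu\bigr]\ \ge\ \mu\cdot g+h\qquad\text{for all }\mu\ge0,\tag{6}$$
in the sense of distributions on $\operatorname{int}\Lambda$. Let
$$\kappa^*=\inf\{-\mathbf 1\cdot x:\ x\text{ is the least point of a viable set}\}.$$

Inequality (6) asks the efficient frontier of $\Omega$ to be flat enough to carry the transfers that enforce $a^*$. It is linear in $h$, so the problem defining $\kappa^*$ is convex. Anonymity enters through the requirement that play begin at a least point.

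**Theorem 3.** *Suppose $a^*$ is the unique welfare-maximizing profile and is not a stage equilibrium. Suppose also that $u(a^*)$ is strictly enterable and that every $g_{ib}$ is nonzero. Then $0<\kappa^*<\infty$, and the infimum of $H$ over all stable profiles is*
$$(\kappa^*+o(1))/\sqrt\varepsilon .$$
*Without restarts, there are perfect public equilibria that lose at most $(\kappa'+o(1))/\sqrt\varepsilon$ for some $\kappa'<\kappa^*$.*

*Proof.* The proofs of the claims are in Appendix A.2.

*(a) Lower bound:* Take a sequence of stable profiles along which $\sqrt\varepsilon H$ converges, and let $E_\beta$ be their sets of continuation payoffs. Each $W\in E_\beta$ lies in $K$ and has $-\mathbf 1\cdot W\le H$, so $|W|=O(H)$. Along a subsequence, the closed convex hulls of $\sqrt\varepsilon E_\beta$ converge to a compact convex set $\Omega\subseteq K$, and $\sqrt\varepsilon V$ converges to a least point $x$ of $\Omega$. The support functions $h_\beta$ converge locally uniformly to $h$.

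**Claim 4.** If $h$ is differentiable at $N\in\operatorname{int}\Lambda$, then for every $\mu\ge0$,
$$\liminf\ \frac{\mathbb Eh_\beta(N+\sqrt\varepsilon\,\xi^\mu)-h_\beta(N)}{\varepsilon}\ \ge\ \mu\cdot g+h(N).$$

Integrate this quotient against a smooth $\chi\ge0$ with compact support in $\operatorname{int}\Lambda$. Moving the translations onto $\chi$ and using $\mathbb E\xi^\mu=0$, we see that the integrals converge to $\frac12\int h\,\mathbb E[(\xi^\mu)^\top\nabla^2\chi\,\xi^\mu]$. The quotient is nonnegative by convexity, and $h$ is differentiable almost everywhere. Fatou's lemma thus gives (6). Hence $\lim\sqrt\varepsilon H=-\mathbf 1\cdot x\ge\kappa^*$.

*(b) Construction:* Call a move at $a^*$ *strict* if each $a_i^*$ uniquely maximizes (1). Every unit $N\in\Lambda$ has a strict move $(a^*,z^N)$ with $z^N\perp N$. For $N$ off the coordinate axes this follows from Lemma 1. If $N=e_i$, then all $g_{ib}$ are negative, and we use $d=\mathbf 1-e_i$. The case $N=-e_i$ is excluded by (3). Projecting $z^N$ onto nearby hyperplanes preserves strictness. By compactness, we may therefore take the $z^N$ uniformly bounded and uniformly strict.

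Let $\Omega$ be viable with least point $x$. We first smooth it. Take a smooth probability density $\chi$ with compact support in $\operatorname{int}\Lambda$, and put
$$h_\tau(N)=\int h(N+\tau e)\,\chi(e)\,de .$$
This function is smooth and convex. On all of $\Lambda$, including its boundary, it is nonpositive and satisfies (6) pointwise. By homogeneity,
$$h_\tau(tN)-th(N)=\int\bigl(h(N+\tau e)-h(N)\bigr)\,t^{n+1}\chi(te)\,de .$$
Since $h$ is Lipschitz, this expression and its first two derivatives at $t=1$ are $O(\tau)$. So, uniformly on the unit sphere,
$$h_\tau-h=O(\tau),\qquad h_\tau-N\cdot\nabla h_\tau=O(\tau),\qquad N^\top\nabla^2h_\tau\,N=O(\tau).\tag{7}$$

Fix a small $\theta>0$, then a much smaller $\tau$, and define
$$k(N)=|N|\,h_\tau(N/|N|)+\theta|N|-2\theta\,c\cdot N .$$
For a unit $N$, let $\Pi$ be the projection onto the hyperplane orthogonal to $N$. By (7), the Hessian of $k$ on that hyperplane is
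$$Q_N=\Pi\,\nabla^2h_\tau(N)\,\Pi+(\theta+O(\tau))\,\Pi,$$
which is positive definite. Hence $k$ is the support function of a convex body $\Omega'$ with smooth boundary, whose second fundamental form at the point with normal $N$ is $Q_N^{-1}$ [Schneider, 2014, Section 2.5]. Moreover,
$$\Omega+B(0,\theta/2)\ \subseteq\ \Omega'+2\theta c\ \subseteq\ \Omega+B(0,2\theta).\tag{8}$$

**Claim 5.** Every unit $N\in\Lambda$ has a strict move $(a^*,z)$ with $z\perp N$ and $\frac12\mathbb E[z^\top Q_N^{-1}z]<-k(N)$.

By projection and compactness, the claim extends to an open neighborhood $\mathcal O$ of the unit vectors of $\Lambda$ in the sphere, with bounded $z$ and uniform margins.

We show that $\Omega'/\sqrt\varepsilon$ is self-generating. Write $X=\sqrt\varepsilon W$, and let $\ell(X)$ be the signed distance to the boundary of $\Omega'$, negative inside. Our moves shift $X$ by $O(\sqrt\varepsilon)$, so only points this close to the boundary need attention. There $\ell$ is smooth. Put $N=\nabla\ell(X)$.

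If $N\notin\mathcal O$, Lemma 2(a) changes $\ell$ by at most $-\gamma\sqrt\varepsilon+O(\varepsilon)<0$. If $N\in\mathcal O$, take $z$ from Claim 5 and put $f(y)=\frac12z(y)^\top Q_N^{-1}z(y)$. By strictness, $z+\sqrt\varepsilon(\mathbb Ef-f)N$ still defines a move. Its successors are
$$X'=X+\sqrt\varepsilon z+\varepsilon\bigl(X+(\mathbb Ef-f)N\bigr)+O(\varepsilon^{3/2}).$$
Taylor's formula and $N\cdot X\le k(N)$ give, for every signal,
$$\ell(X')-\ell(X)\le\varepsilon\bigl(k(N)+\mathbb Ef\bigr)+O(\varepsilon^{3/2})<0 .$$
This proves self-generation.

By (3) and (8), Lemma 3 applies with $w=(x-2\theta c)/\sqrt\varepsilon$, $r=c$, and $\lambda=2\theta/\sqrt\varepsilon$. Thus $(x-4\theta c)/\sqrt\varepsilon$ is stable for all small $\varepsilon$. Since $\theta$ and $\Omega$ were arbitrary, the upper bound follows.

*(c) The constant:* For $\lambda\ge1$, the convex hull of $B(-\lambda c,1)$ and $-(\lambda+1)c$ has the latter as its least point. On $\Lambda$ its support function is $|N|-\lambda N\cdot c\le0$, so it lies in $K$. For unit $N\in\Lambda$, the incentive constraints give
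$$\mu\cdot g\le\mathbb E[\xi^\mu\cdot z^N]\le\tfrac12\mathbb E|\Pi\xi^\mu|^2+\tfrac12\mathbb E|z^N|^2 .$$
So for large $\lambda$, (6) holds at unit vectors, and it holds at other vectors by scaling $\mu$. Hence $\kappa^*<\infty$.

Applying part (a) to nearly optimal profiles now gives a viable $\Omega$ whose least point $x$ attains $\kappa^*$. This set is not a single point, because some $g_{ib}$ is positive and a linear $h$ would violate (6) for large $\mu_{ib}$. Therefore
$$0\le-h(\mathbf 1)<-\mathbf 1\cdot x=\kappa^* .$$
Every point of $\Omega'/\sqrt\varepsilon$ in part (b) is an ordinary equilibrium payoff. By (8), we may take $\kappa'=-h(\mathbf 1)$. ∎

**Example 2.** Take Table 1 with $t=4$, and put $\sigma=3\sqrt{q(1-q)}/(1-2q)$. For smooth $h$, optimizing over $\mu$ turns (6) into
$$-2h\ \ge\ \sigma^2\Bigl(\frac1{\partial_{11}h}+\frac1{\partial_{22}h}\Bigr).$$
Rescaling $h$ and $\mu$ in (6) shows that $\kappa^*/\sigma$ does not depend on $q$. At every noise level, the least hazing cost is thus asymptotic to the same positive multiple of $\sigma/\sqrt{1-\beta}$.

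In the games studied by Berker and Conitzer, the entry condition takes care of itself.

**Corollary 1.** *Consider a two-player game with symmetric payoffs, under the assumptions of Section 2.1. Let $v$ be the symmetric point of $F$. If $v$ is a stage equilibrium payoff, no hazing is needed. Otherwise, Theorem 2 applies whenever $F$ is a nondegenerate segment, and Theorem 3 applies whenever the welfare-maximizing profile is unique and every $g_{ib}$ is nonzero.*

*Proof.* Repeating a stage equilibrium is stable. If $v$ is not a stage equilibrium payoff, a symmetric stage equilibrium pays both players strictly less than $v$, so $v$ is strictly enterable. When $F$ is a segment, $v$ is its midpoint and is regular. ∎

## 6 Future Work

Our lower bounds concern public strategies. Private strategies or private signals might reduce the constants or weaken the entry condition. We have also left open payoffs that are enterable but not strictly so, and the indifferences excluded in Theorems 2 and 3. Further growth rates may appear there.

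On the computational side, testing a value of $R$ in the definition of $R_i^\pm$ is a convex program for each fixed $\alpha$, and $\kappa(v)$ then follows from (4). The problem defining $\kappa^*$ is convex but infinite-dimensional, and we do not know the complexity of approximating it for many players. Finally, letting the noise and $1-\beta$ vanish together should show how the square-root law gives way to the knapsack-like problem of the noiseless model.

## References

[Abreu et al., 1990] D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58(5), 1990.

[Asmussen and Albrecher, 2010] S. Asmussen and H. Albrecher. *Ruin Probabilities*, 2nd edition. World Scientific, 2010.

[Aumann and Serrano, 2008] R. J. Aumann and R. Serrano. An economic index of riskiness. *Journal of Political Economy*, 116(5), 2008.

[Berker and Conitzer, 2024] R. E. Berker and V. Conitzer. Computing optimal equilibria in repeated games with restarts. In *IJCAI*, 2024.

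[Blanchard and Jaillet, 2024] M. Blanchard and P. Jaillet. Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066, 2024.

[Fleischmann et al., 2025] H. Fleischmann, K. Fragkia, and R. E. Berker. Beyond symmetry in repeated games with restarts. arXiv:2505.14847, 2025.

[Friedman and Resnick, 2001] E. J. Friedman and P. Resnick. The social cost of cheap pseudonyms. *Journal of Economics & Management Strategy*, 10(2), 2001.

[Fudenberg et al., 1994] D. Fudenberg, D. Levine, and E. Maskin. The folk theorem with imperfect public information. *Econometrica*, 62(5), 1994.

[Fujiwara-Greve and Okuno-Fujiwara, 2009] T. Fujiwara-Greve and M. Okuno-Fujiwara. Voluntarily separable repeated prisoner's dilemma. *Review of Economic Studies*, 76(3), 2009.

[Ghosh and Ray, 1996] P. Ghosh and D. Ray. Cooperation in community interaction without information flows. *Review of Economic Studies*, 63(3), 1996.

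[Hörner and Takahashi, 2016] J. Hörner and S. Takahashi. How fast do equilibrium payoff sets converge in repeated games? *Journal of Economic Theory*, 165, 2016.

[Kranton, 1996] R. E. Kranton. The formation of cooperative relationships. *Journal of Law, Economics, and Organization*, 12(1), 1996.

[Marcet and Marimon, 2019] A. Marcet and R. Marimon. Recursive contracts. *Econometrica*, 87(5), 2019.

[Rockafellar, 1970] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[Russell et al., 2026] B. Russell, C. Leung, and P. Turrini. Convergence of replicator dynamics in the repeated prisoner's dilemma with restarts. arXiv:2606.18965, 2026.

[Sannikov, 2007] Y. Sannikov. Games with imperfectly observable actions in continuous time. *Econometrica*, 75(5), 2007.

[Schneider, 2014] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition. Cambridge University Press, 2014.

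[Sugaya and Wolitzky, 2023] T. Sugaya and A. Wolitzky. Performance feedback in long-run relationships: A rate of convergence approach. Working paper, 2023.

## A Missing Proofs

### A.1 Proofs of Claims from Theorem 2

**Proof of Claim 1.** Delete from $\alpha_t$ every action of probability at most $T^{-2}$, and renormalize to obtain $\alpha=\alpha_t+O(T^{-2})$. Each remaining pure profile had probability greater than $T^{-2n}\ge\delta_t$, so it maximizes welfare. Thus $u(\alpha)\in F$.

Replace $z_t$ by $z_t^L-\mathbb E_\alpha z_t^L$. Since $z_t=O(T)$ and $z_t^\perp=o(1)$, the two replacements change $z_t$ and all the values (1) by $o(1)$. Apply Lemma 1 along a vector of $L$ with no zero coordinate. It restores the original differences between the values (1), at a further change of $o(1)$. The support of $\alpha$ is contained in that of $\alpha_t$, so the result is a goal move. The claim follows from (2) and $\varepsilon W_{t+1}\to0$. ∎

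**Proof of Claim 2.** Suppose that, along a sequence of goal moves, the expectation tends to a limit of at most 1. By full support, $\pm z_i$ is bounded below. Having mean zero, it is bounded. Pass to a subsequence on which $\alpha$ and $z_i$ converge, and use the same symbols for the limits.

Let $J$ be the set of players whose coordinate on $L$ is a multiple of the $i$th coordinate. Choose $d\in L$ with $d_i=1$. For $j\in J$, the $j$th coordinate of $z_id$ is the limit of $z_j$, so the incentive constraints of $j$ hold at $(\alpha,z_id)$. Some $d'\in L$ vanishes on exactly the coordinates in $J$. Lemma 1 along $d'$ supplies the incentives of all other players without changing those coordinates.

We obtain a goal move with $\mathbb E_\alpha e^{\mp\Delta_i/R}\le1$. By regularity $\Delta_i\not\equiv0$, so $x\mapsto\mathbb E_\alpha e^{\mp x\Delta_i}$ is strictly convex. It equals 1 at $x=0$, so it is below 1 on $(0,1/R)$. Hence $R_i^\pm\le R$, a contradiction. ∎

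**Proof of Claim 3.** By compactness, it suffices to find, for each $N\in\mathcal P$ with $N^L\ne0$, a goal move with $\mathbb E_\alpha e^{-N\cdot\Delta}<1$. If $N$ is not critical, use Lemma 4. Otherwise $N=\pm pe_i$ on $L$ for some $i$ and some $p>0$. Let $x^{i\pm}$ accompany $r^0$ in (4). Then
$$0\le N\cdot(r^0+x^{i\pm})=N\cdot r^0-pR_i^\pm<1-pR_i^\pm .$$
So $1/p>R_i^\pm$, and the definition of $R_i^\pm$ supplies the move. ∎

### A.2 Proofs of Claims from Theorem 3

**Proof of Claim 4.** Choose $W\in E_\beta$ with $\sqrt\varepsilon N\cdot W\ge h_\beta(N)-\varepsilon^2$, and let $(\alpha,z)$ be its move. Define $\tilde\xi$ like $\xi^\mu$, with $\alpha$ in place of $a^*$, and put $\tilde g_{ib}=u_i(b,\alpha_{-i})-u_i(\alpha)$. Then $\mathbb E_\alpha\tilde\xi=0$, and the incentive constraints give
$$\mathbb E_\alpha[\tilde\xi\cdot z]=-\sum_{i,b}\mu_{ib}\,\mathbb E[z_i\mid b,\alpha_{-i}]\ge\mu\cdot\tilde g .$$
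All successors of $W$ lie in $E_\beta$, so
$$\begin{aligned}\beta\,\mathbb E_\alpha h_\beta(N+\sqrt\varepsilon\tilde\xi)&\ge\sqrt\varepsilon\,\mathbb E_\alpha\bigl[(N+\sqrt\varepsilon\tilde\xi)\cdot(W-u(\alpha)+z)\bigr]\\&\ge h_\beta(N)-\varepsilon^2-\sqrt\varepsilon\,N\cdot u(\alpha)+\varepsilon\,\mu\cdot\tilde g .\end{aligned}\tag{9}$$
Taking $\mu=0$ gives $0\le-N\cdot u(\alpha)=O(\sqrt\varepsilon)$. Since $N\in\operatorname{int}\Lambda$, we get $\alpha=a^*+O(\sqrt\varepsilon)$. Thus $\tilde\xi-\xi^\mu$, $\tilde g-g$, and $\pi(\cdot\mid\alpha)-\pi(\cdot\mid a^*)$ are all $O(\sqrt\varepsilon)$.

Now compare $\mathbb E_\alpha h_\beta(N+\sqrt\varepsilon\tilde\xi)$ with $\mathbb Eh_\beta(N+\sqrt\varepsilon\xi^\mu)$. Both perturbations have mean zero, so subtracting an affine function from $h_\beta$ does not change the difference. Subtract the one with gradient $\nabla h(N)$ that agrees with $h_\beta$ at $N$.

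Subgradients of $h_\beta$ at points tending to $N$ converge to $\nabla h(N)$ [Rockafellar, 1970, Theorem 24.5]. The remainder therefore has Lipschitz constant $o(1)$ and size $o(\sqrt\varepsilon)$ within distance $O(\sqrt\varepsilon)$ of $N$. The evaluation points differ by $O(\varepsilon)$ and the probabilities by $O(\sqrt\varepsilon)$, so the two expectations differ by $o(\varepsilon)$. Substitute this into (9), drop the nonnegative term $-\sqrt\varepsilon N\cdot u(\alpha)$, and use $\beta=1-\varepsilon$. ∎

**Proof of Claim 5.** Let $\Gamma=\nabla^2h_\tau(N)$. By (6), the concave quadratic
$$\mu\cdot g-\tfrac12\mathbb E[(\xi^\mu)^\top\Gamma\xi^\mu]$$
is at most $-h_\tau(N)$ for all $\mu\ge0$. A concave quadratic that is bounded above on a polyhedron attains its maximum there (the Frank–Wolfe theorem). Let $\xi=\xi^\mu$ at a maximizer, and put $z'=\Gamma\xi$.

The first-order conditions read $g_{ib}+\mathbb E[z_i'\mid b,a^*_{-i}]\le0$, so $(a^*,z')$ is a move. Complementary slackness gives $\mu\cdot g=\mathbb E[\xi^\top\Gamma\xi]$, and hence
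$$\tfrac12\mathbb E[\xi^\top\Gamma\xi]\le-h_\tau(N).$$
By Cauchy–Schwarz, full support, and (7),
$$|N\cdot z'(y)|^2\le(N^\top\Gamma N)\bigl(\xi(y)^\top\Gamma\xi(y)\bigr)=O(\tau).$$
So $\Pi z'$ violates the incentive constraints by at most $O(\sqrt\tau)$. For $\tau$ small in terms of $\theta$, the mixture $z=(1-\theta^3)\Pi z'+\theta^3z^N$ therefore defines a strict move, and $z\perp N$.

For each signal,
$$(\Pi z')^\top Q_N^{-1}(\Pi z')=\max_{x\perp N}\bigl(2x^\top\Gamma\xi-x^\top Q_Nx\bigr)\le\max_x\bigl(2x^\top\Gamma\xi-x^\top\Gamma x\bigr)=\xi^\top\Gamma\xi .$$
Since $Q_N^{-1}=O(1/\theta)$, convexity gives $\frac12\mathbb E[z^\top Q_N^{-1}z]\le-h_\tau(N)+O(\theta^2)$. By (3), $-k(N)\ge-h_\tau(N)+\theta$. The claim follows for small $\theta$. ∎
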